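# Core-Sets That Survive Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Core-set methods for budgeted treatment effect estimation choose which outcomes to buy by covering the data in a learned representation. Training on those outcomes then changes the representation, and the covering guarantee lapses. We ask how many outcomes are needed for one weighted core-set to compete with the best $k$-point core-set under *all* weights of a network at once. The answer is governed by the activation function. For any fixed architecture with bounded weights and a nonconstant analytic activation, such as tanh or GELU, the worst-case budget for approximation ratio $\alpha$ is $\Theta((k+k/\alpha)^d)$, where $d$ is the number of covariates. The size of the pool plays no role, and depth and width affect only the constant. For ReLU, three hidden units with arbitrarily small weights force every outcome to be bought. With unbounded weights, a pool-independent budget exists at every width if and only if the activation is a polynomial.

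## 1. Introduction

In many observational studies, covariates and treatments are already on record, while each outcome requires a costly measurement. Estimating heterogeneous treatment effects (HTEs) then involves deciding whose outcomes to measure. Qin et al. (2021) formulated this problem and proposed the QHTE method. It selects a core-set covering both treatment groups in a representation $\Phi$, lets each selected unit stand in for its neighbors, and trains on the resulting *augmented* core-set.

Their error bound involves the covering radius, and they show that greedy selection is within a factor of two of the optimal radius. That guarantee concerns a fixed $\Phi$. QHTE, however, retrains $\Phi$ after each batch and treats the radius as constant while doing so. A unit that was close to its representative before training may be far from it afterwards.

We therefore ask whether a core-set can be nearly optimal for every representation that training might return. Lipschitz continuity does not settle this. It gives an additive error bound, whereas the optimal radius can be arbitrarily small, and is smallest for the representations that cluster the data best. Indeed, tanh and ReLU networks with bounded weights are both Lipschitz, and the answer turns out to be opposite for the two.

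We make three contributions. First, we determine the budget for analytic networks up to a constant factor (Theorems 3 and 4). The main tool shows that any weighted list of functions from a compact analytic family is dominated by a bounded number of its own members. Second, we give a selection rule and an HTE error bound, and we bound the number of rounds in which retraining can spoil QHTE's own core-set (Theorems 5–7). Third, we show that the assumptions on the activation and on the weights cannot be dropped (Theorems 8 and 9).

Section 2 reviews earlier work and Section 3 states the problem. Sections 4 and 5 contain the theory and the method. Section 6 gives the impossibility results, and Section 7 concludes.

## 2. Related Work

QHTE combines the representation-based bound of Shalit et al. (2017) with the core-set approach of Sener & Savarese (2018), which uses farthest-first traversal (Gonzalez, 1985). Wen et al. (2025) added a counterfactual covering radius. Chilamkur & Hochbaum (2026) and Equilbey (2026) studied how the choice of distance affects core-set selection. These works assess a selected set in one metric at a time.

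Guarantees for many geometries at once are studied in projective clustering. Har-Peled (2004) showed that small core-sets do not exist even for covering points in $\mathbb R^3$ by two slabs. For integer points of magnitude at most $\Delta$, Edwards & Varadarajan (2005) and Tukan et al. (2022) obtained sizes polynomial in $\log\Delta$. Those results concern distances to flats. Ours concern nonlinear representations of any fixed depth and have no dependence on the spread of the data. For ReLU neurons, Mussay et al. (2020) ruled out multiplicative core-sets in a pruning problem by placing points on a sphere, a device we reuse in Theorem 9.

Our main lemma is a nonlinear counterpart of barycentric spanners (Awerbuch & Kleinberg, 2008). A qualitative relative is the finite witness theorem of Amir et al. (2023), by which finitely many generic members of an analytic family separate whatever the whole family separates. We need a quantitative statement for arbitrary, non-generic lists. Its proof follows the classical proof of Rückert's basis theorem and uses a normalization of Denef & van den Dries (1988). The exceptional role of polynomial activations parallels the universal approximation theorem of Leshno et al. (1993).

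## 3. Problem Setup

A pool is a finite list $D=\{(x_i,t_i)\}_{i=1}^m$. The covariates lie in the closed unit ball $\mathcal X\subset\mathbb R^d$, and both treatments $t_i\in\{0,1\}$ occur. A representation is a map $\Phi:\mathcal X\to\mathbb R^q$, and norms are Euclidean.

**Definition 1 (Radii).** The covering radius of $S\subseteq[m]$ is
$$r(S,\Phi)=\max_i\ \min_{j\in S,\ t_j=t_i}\|\Phi(x_i)-\Phi(x_j)\|.$$
For $k\ge2$, let $r_k^*(\Phi)=\min_{|S|\le k}r(S,\Phi)$. For $k\ge1$, let $r_k(\Phi)$ be the least radius at which $k$ balls with arbitrary centers cover all the points $\Phi(x_i)$.

Thus $r_k^*$ is the optimum of the selection problem (5) of Qin et al. (2021), and $r_k\le r_k^*$.

**Definition 2 (Universal core-set).** An *augmented core-set* is a map $\pi:[m]\to[m]$ with $t_{\pi(i)}=t_i$. Its size is the number of distinct representatives $\pi(i)$. It is *$(k,\alpha)$-universal* for a class $\mathcal F$ of representations if
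$$\|\Phi(x_i)-\Phi(x_{\pi(i)})\|\le\alpha\, r_k^*(\Phi)\qquad\text{for all } i\in[m],\ \Phi\in\mathcal F.$$
Let $B_{\mathcal F}(k,\alpha)$ be the least budget, possibly infinite, within which every pool has such a core-set.

Suppose the expected loss of a unit is a $\Lambda$-Lipschitz function of its representation. Then replacing each unit by its representative changes the average expected loss of each group by at most $\Lambda\alpha r_k^*(\Phi)$. A universal core-set thus gives the conclusion of Theorem 2 of Qin et al. (2021), with radius $\alpha r_k^*(\Phi)$, throughout training.

**Definition 3 (Analytic class).** A class $\mathcal F$ is *analytic* if there are a compact set $\Theta$ in a Euclidean space and a real-analytic function $\varphi$ on a neighborhood of $\Theta\times\mathcal X$ with the following property. For every $\Phi\in\mathcal F$ and unit vector $u$, we have $u\cdot\Phi=\lambda\varphi(\theta,\cdot)$ for some $\theta\in\Theta$ and $\lambda\ge0$.

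There are two main examples.

- **Bounded weights.** Fix an architecture whose activation is analytic on $\mathbb R$, such as tanh, sigmoid, softplus, GELU or SiLU, and bound its weights and biases. Take $\theta$ to consist of these parameters and $u$.
- **Unbounded weights.** Fix an architecture with a polynomial activation. Each $u\cdot\Phi$ is a polynomial of bounded degree. Take $\theta$ to be its normalized coefficient vector.

Qin et al. require $\Phi$ to be one-to-one. Our upper bounds do not need this. Our lower bounds rest on finitely many strict inequalities for each pool, so they persist if each $\Phi$ is replaced by the one-to-one map $x\mapsto(\Phi(x),\eta x)$ with $\eta$ small.

## 4. Theory

We first recall a counting result. We then prove the domination lemma and combine the two.

**Proposition 1** (Denef & van den Dries, 1988; Aschenbrenner et al., 2016). *Let $\varphi$ be as in Definition 3. There is $C_0$ such that, for all $T\ge1$, $\theta_1,\dots,\theta_T\in\Theta$ and $c_1,\dots,c_T\in\mathbb R$, the vector $(\operatorname{sign}(\varphi(\theta_j,x)-c_j))_{j\le T}$ takes at most $C_0T^d$ values as $x$ ranges over $\mathcal X$.*

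This is a special case of two facts. The real field with restricted analytic functions is o-minimal. In an o-minimal structure, $T$ sets from one definable family in $\mathbb R^d$ produce $O(T^d)$ membership patterns. To apply them, enlarge $\Theta$ slightly to a finite union of closed boxes.

**Lemma 2 (Domination).** *Let $\Theta$ and $Z\subset\mathbb R^N$ be compact subsets of Euclidean spaces, and let $F$ be a real-analytic function on a neighborhood of $\Theta\times Z$. There are constants $s$ and $C_1$ with the following property. For every finite list $g_i=\lambda_iF(\theta_i,\cdot)$, with $\theta_i\in\Theta$ and $\lambda_i\ge0$, there is a set $I$ of at most $s$ indices such that*
$$\max_i|g_i(z)|\le C_1\max_{j\in I}|g_j(z)|\qquad\text{for all } z\in Z.$$

*Proof.* Call this statement $\mathsf S(N)$. Let $\mathsf V(N)$ be the version for vector-valued $F$ with the following conclusion: for every $i$ and $z$, the vector $g_i(z)$ is a linear combination of the $g_j(z)$, $j\in I$, with coefficients in $[-C_1,C_1]$. The coefficients may depend arbitrarily on $z$.

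Statement $\mathsf S(0)$ holds by choosing the largest $|g_i|$. We prove $\mathsf S(N)\Rightarrow\mathsf V(N)$ in Step 1, and $\mathsf V(N-1)\Rightarrow\mathsf S(N)$ in Steps 2–4.

*Step 1: from scalars to vectors.* Fix a nonempty set $J$ of output coordinates and put $\ell=|J|$. The minor of $(g_{i_1}(z),\dots,g_{i_\ell}(z))$ on the rows $J$ equals $\lambda_{i_1}\cdots\lambda_{i_\ell}$ times an analytic function of $(\theta_{i_1},\dots,\theta_{i_\ell},z)$. Apply $\mathsf S(N)$ to the list of all $\ell$-tuples. Do this for every $J$, and let $I$ collect the indices in the selected tuples. The size of $I$ is bounded.

Now fix $z$, and let $\ell$ be the dimension of the span of the $g_i(z)$. If $\ell=0$ there is nothing to prove. Otherwise choose $J$ of size $\ell$ such that projection onto $J$ is injective on this span. Some $J$-minor is nonzero, and a selected tuple has a $J$-minor within a bounded factor of the largest in absolute value. That tuple is a basis of the span. By Cramer's rule, the coefficients of each $g_i(z)$ in this basis are bounded.

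*Step 2: localization.* Suppose finitely many compact products $\Theta_a\times Z_a$ cover $\Theta\times Z$, and the conclusion of $\mathsf S(N)$ holds on each. Apply it to each sublist $\{i:\theta_i\in\Theta_a\}$ and take the union of the selected indices. This gives the conclusion on $\Theta\times Z$. By compactness, it therefore suffices to treat a small product neighborhood of an arbitrary point, which we translate to $(0,0)$.

*Step 3: $F(0,\cdot)$ is not the zero germ.* Write $z=(z',z_N)$. After a linear change of $z$, the function $z_N\mapsto F(0,(0,z_N))$ vanishes to a finite order $e\ge0$ at the origin. Weierstrass division (see Ruiz, 1993) in the variables $(\theta,\theta',z)$ gives
$$F(\theta',z)=Q(\theta,\theta',z)\,F(\theta,z)+\sum_{l<e}R_l(\theta,\theta',z')\,z_N^l,$$
with $Q$ and $R=(R_l)_{l<e}$ analytic. Restrict to a compact product neighborhood on which this identity holds and $|Q|\le A$.

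Number the list so that $\lambda_1$ is largest, and put
$$\rho_i(z)=\lambda_i\sum_{l<e}R_l(\theta_1,\theta_i,z')z_N^l.$$
Since $\lambda_i\le\lambda_1$, we have $|g_i-\rho_i|\le A|g_1|$.

Apply $\mathsf V(N-1)$ to $R$, with parameters $(\theta_1,\theta_i)$ and weights $\lambda_i$. It supplies constants $s',C'$ and a set $I'$ with $|I'|\le s'$. Taking inner products with $(1,z_N,\dots,z_N^{e-1})$ gives $|\rho_i|\le C'\sum_{j\in I'}|\rho_j|$. (If $e=0$, take $I'$ empty.) Hence, pointwise,
$$|g_i|\le A|g_1|+C'\sum_{j\in I'}\big(|g_j|+A|g_1|\big),$$
and $I=I'\cup\{1\}$ works.

*Step 4: the general case.* Expand $F=\sum_\beta a_\beta(\theta)z^\beta$. Rings of convergent power series are Noetherian. So for some $L\ge1$, the ideal $\mathfrak a$ generated by all the germs $a_\beta$ is generated by those with $|\beta|<L$.

Group the remaining terms as $\sum_{|\gamma|=L}z^\gamma H_\gamma(\theta,z)$, where each $H_\gamma$ converges and has all its $z$-coefficients in $\mathfrak a$. In the ring $\mathbb R\{\theta,z\}$ of convergent series, $H_\gamma$ lies in $\mathfrak a\,\mathbb R\{\theta,z\}+(z)^M$ for every $M$. By Krull's intersection theorem it lies in $\mathfrak a\,\mathbb R\{\theta,z\}$. Therefore
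$$F(\theta,z)=\sum_{|\beta|<L}a_\beta(\theta)\,G_\beta(\theta,z),\qquad G_\beta-z^\beta\in(z)^L,$$
with all functions analytic near a product $\Theta_0\times Z_0$ of small closed balls.

For a unit vector $v=(v_\beta)$, put $G((\theta,v),z)=\sum_\beta v_\beta G_\beta(\theta,z)$. As a function of $z$, it has a nonzero Taylor coefficient at the origin. By the identity theorem, its germ at every point of $Z_0$ is nonzero. Steps 2 and 3 thus give the conclusion for $G$, whose parameters $(\theta,v)$ range over a compact set.

Finally, every $\lambda F(\theta,\cdot)$ equals $\lambda\|a(\theta)\|\,G((\theta,v),\cdot)$ for some unit $v$, where $a=(a_\beta)_{|\beta|<L}$. So the conclusion holds for $F$ on $\Theta_0\times Z_0$. □

**Theorem 3 (Universal strata).** *For every analytic class $\mathcal F$ there is a constant $C$ with the following property. For any $x_1,\dots,x_m\in\mathcal X$ and any integer $n\ge1$, the units can be partitioned into at most $Cn^d$ strata such that any two units $i,j$ in the same stratum satisfy*
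$$\|\Phi(x_i)-\Phi(x_j)\|\le\frac kn\,r_k(\Phi)\qquad\text{for all }\Phi\in\mathcal F\text{ and }1\le k\le n.\tag{1}$$

*Proof.* Call a pair $p=\{i,j\}$ *bad* if it violates (1). If no pair is bad, one stratum suffices. For each bad pair, choose $\Phi$, $k$ and $\rho>r_k(\Phi)$ with $\|\Phi(x_i)-\Phi(x_j)\|>k\rho/n$. Let $u$ be the direction of $\Phi(x_i)-\Phi(x_j)$, and define the witness $\psi_p=\frac{n}{k\rho}\,u\cdot\Phi$. Then

- (a) $|\psi_p(x_i)-\psi_p(x_j)|>1$;
- (b) the values of $\psi_p$ on the pool lie in $k\le n$ intervals of length $2n/k$.

Apply Lemma 2 to $F(\theta,(x,x'))=\varphi(\theta,x)-\varphi(\theta,x')$ on $Z=\mathcal X^2$. We obtain a set $I$ of at most $s$ bad pairs such that
$$\max_p|\psi_p(x)-\psi_p(x')|\le C_1\max_{p\in I}|\psi_p(x)-\psi_p(x')|\qquad\text{for all }x,x'\in\mathcal X.\tag{2}$$

For each $p\in I$, cut each interval in (b) into $\lceil 2C_1n/k\rceil$ equal closed pieces. The pieces have length at most $1/C_1$, and together they have at most $(2C_1+2)n$ endpoints. Group the units by the signs of $\psi_p(x_i)-c$, over all $p\in I$ and all corresponding endpoints $c$. By Proposition 1, there are at most $C_0(s(2C_1+2)n)^d$ groups.

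If two units are in the same group, their values under each $\psi_p$, $p\in I$, lie in a common piece. The right side of (2) is then at most $1$. By (a), the two units do not form a bad pair. □

*Remark.* For $k<n$, one unit per stratum also forms a core-set in the sense of computational geometry. Suppose $k$ balls of radius $\rho$ cover these units in some representation $\Phi\in\mathcal F$. Then $r_k(\Phi)\le\rho+\frac kn r_k(\Phi)$, so the same centers cover the pool at radius $\rho/(1-k/n)$. Thus $O((k/\varepsilon)^d)$ units preserve the $k$-center cost within a factor $1+\varepsilon$ for all weights simultaneously.

The next result shows that the exponent is exact.

**Theorem 4 (Budget).** *Let $\mathcal F$ be the class of fully connected networks of a fixed architecture, with a nonconstant activation analytic on $\mathbb R$ and all weights and biases in $[-W,W]$, where $0<W<\infty$. There is a constant $C_{\mathcal F}$ such that, for all $k\ge2$ and $\alpha>0$,*
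$$4^{-d}\,(k+k/\alpha)^d\ \le\ B_{\mathcal F}(k,\alpha)\ \le\ C_{\mathcal F}\,(k+k/\alpha)^d.$$

*Proof.* For the upper bound, apply Theorem 3 with $n=\lceil k+k/\alpha\rceil$. In each stratum, choose one representative for each treatment that occurs there.

For the lower bound, keep a single path of nonzero weights from input coordinate $l$ to the first output, and set all other weights to zero. This gives $\Phi_l\in\mathcal F$ whose first output is $\psi(x^{(l)})$ and whose other outputs are constant. The function $\psi$ is a composition of nonconstant analytic functions, so it is nonconstant on $[-d^{-1/2},d^{-1/2}]$.

Let $b=\lceil1/\alpha\rceil$. Choose a set $V$ of $(k-1)b$ points in this interval whose images under $\psi$ form an arithmetic progression with step $\eta>0$. Take $V^d$ as the treated group and add one control unit. Splitting the progression into $k-1$ blocks of $b$ terms shows that
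$$r_k^*(\Phi_l)\le(b-1)\eta<\eta/\alpha.$$
Any two treated units are at distance at least $\eta$ under some $\Phi_l$, so neither can represent the other. Hence $B_{\mathcal F}(k,\alpha)\ge((k-1)b)^d\ge4^{-d}(k+k/\alpha)^d$. □

*Remark.* The exponent is the number of covariates, however many weights the network has. The constant depends on $d$, the architecture, the activation and $W$. Our proof obtains it by compactness and gives no numerical value.

## 5. The Proposed Method

Strata satisfying (1) can be found without knowing $C$, by running farthest-first traversal in a distance that accounts for all representations. Define
$$\delta_n(i,j)=\sup_{\Phi\in\mathcal F,\ 1\le k\le n}\frac{\|\Phi(x_i)-\Phi(x_j)\|}{k\,r_k(\Phi)},$$
with $0/0=0$ and $c/0=\infty$ for $c>0$. It satisfies the triangle inequality, and (1) says exactly that $\delta_n(i,j)\le1/n$.

> **Algorithm 1** UniversalStrata
>
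> **Input:** covariates $x_1,\dots,x_m$; class $\mathcal F$; resolution $n$
> 1. $S\leftarrow\{1\}$.
> 2. While some unit has $\delta_{2n}$-distance greater than $1/(2n)$ from $S$, add the farthest unit to $S$.
> 3. Assign each unit to its $\delta_{2n}$-nearest member of $S$.
>
> **Output:** the resulting partition

**Theorem 5.** *For an analytic class, Algorithm 1 returns at most $C(2n)^d$ strata, and they satisfy (1).*

*Proof.* The members of $S$ are pairwise more than $1/(2n)$ apart. They therefore lie in distinct strata of the partition given by Theorem 3 at resolution $2n$. Two units assigned to the same member satisfy $\delta_n\le\delta_{2n}\le1/n$. □

Evaluating $\delta_{2n}$ requires a global optimization over the weights, and we do not claim that this is efficient. The next result needs no such computation, because the strata appear only in its proof.

Consider the selection loop of QHTE. In round $j$, it extends the queried set $S_{j-1}$ to $S_j$ by farthest-first traversal in $\Phi_{j-1}$, measuring distances within treatment groups. It then trains $\Phi_j$.

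**Theorem 6 (Retraining).** *Let $\Phi_1,\Phi_2,\dots$ be arbitrary members of an analytic class, and let $1\le k\le n$. In all but at most $2Cn^d$ rounds,*
$$r(S_j,\Phi_j)\le\frac kn\,r_k(\Phi_j).$$

*Proof.* Split each stratum of Theorem 3 by treatment, giving at most $2Cn^d$ cells. Suppose round $j$ violates the inequality. By (1), any unit farthest from $S_j$ under $\Phi_j$ lies in a cell disjoint from $S_j$. The next round, if there is one, queries such a unit first. Distinct violating rounds are thus associated with distinct cells. □

*Remark.* The radius here is measured *after* training, and nothing is assumed about the optimizer. We do not claim that this count of rounds is sharp.

The strata also give an HTE estimator that requires no training. Fix an integer $\nu\ge1$. In each stratum with at least $\nu$ units of each treatment, query the first $\nu$ of each, and let $\hat\tau$ be the difference of the two mean outcomes. In the other strata, set $\hat\tau=0$.

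**Theorem 7.** *Condition on the covariates, and take $K$ strata that depend only on them and satisfy (1). Assume that units are independent, propensities lie in $[\epsilon,1-\epsilon]$, and outcomes lie in $[0,1]$. Assume also that $\mathbb E[Y\mid x,t]=f_t(\Phi_*(x))$ for an unknown $\Phi_*\in\mathcal F$ and $\Lambda$-Lipschitz functions $f_0,f_1$. Let $\tau=(f_1-f_0)\circ\Phi_*$, which is the HTE under the usual identification assumptions. The estimator uses at most $B=2\nu K$ queries, and*
$$\mathbb E\,\frac1m\sum_{i=1}^m\big(\hat\tau(x_i)-\tau(x_i)\big)^2\le\min_{k\le n}\Big(\frac{2\Lambda k\,r_k(\Phi_*)}{n}\Big)^2+\frac KB+\frac{4B}{\epsilon m}.$$

*Proof.* Condition on the treatments. In a queried stratum, (1) bounds the bias by $2\Lambda k r_k(\Phi_*)/n$, and the variance is at most $1/(2\nu)=K/B$. In an unqueried stratum, the squared error is at most $1$.

It remains to count the units in unqueried strata. In a stratum of size $M\ge2\nu/\epsilon$, the number of units with a given treatment has mean $\mu\ge\epsilon M\ge2\nu$ and variance at most $\mu$. By Chebyshev's inequality, it is below $\nu$ with probability at most $4/(\epsilon M)$. Such a stratum contributes at most $8/\epsilon$ units in expectation. A smaller stratum contributes at most $2\nu/\epsilon$. The expected total is at most $8\nu K/\epsilon=4B/\epsilon$. □

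## 6. Impossibility Results

Let $\mathcal N(\sigma,w,W)$ be the class of scalar networks
$$x\mapsto\sum_{l=1}^wc_l\,\sigma(a_l\cdot x+b_l),\qquad \|a_l\|,\ |b_l|,\ |c_l|\le W,$$
where $0<W\le\infty$. Our guarantees are invariant under rescaling $\Phi$, so the bound on the $c_l$ can be ignored in the proofs.

**Definition 4 (Kink).** An activation $\sigma$ has a *kink of order* $e\in\{1,2,\dots\}$ at $b$ if
$$\sigma(b+y)=P(y)+\kappa\,y_+^e+o(|y|^e)\qquad\text{as }y\to0,$$
where $P$ is a polynomial of degree at most $e$ and $\kappa\ne0$.

ReLU and leaky ReLU have kinks of order one. ELU with unit scale, softsign and squared ReLU have kinks of order two. In general, a kink occurs wherever two distinct analytic germs are joined continuously.

**Theorem 8.** *Let $\sigma$ have a kink of order $e$ at some $b$ with $|b|<W$. Take any pool with distinct covariates and any set $S$ that omits a unit. For every $\alpha$, some $\Phi\in\mathcal N(\sigma,e+2,W)$ satisfies $r(S,\Phi)>\alpha\,r_3^*(\Phi)$.*

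*Proof.* Put $c_l=(-1)^l\binom{e+1}{l}$. The B-spline $M(y)=\sum_{l=0}^{e+1}c_l(y-l)_+^e$ vanishes outside $(0,e+1)$, and $M(1)=1$.

Let $i\notin S$. Choose $v$ with $|v\cdot(x_j-x_i)|>e+1$ for all $j\neq i$, and put $y(x)=1+v\cdot(x-x_i)$. Define
$$\Phi_\eta(x)=\frac1{\kappa\eta^e}\sum_{l=0}^{e+1}c_l\,\sigma\big(b+\eta(y(x)-l)\big).$$
For small $\eta>0$, the input weights and biases are admissible. The coefficients $c_l$ annihilate polynomials of degree at most $e$, so $\Phi_\eta(x_j)\to M(y(x_j))=\mathbf 1\{j=i\}$ as $\eta\to0$. Hence $r_3^*(\Phi_\eta)\to0$, while $\liminf r(S,\Phi_\eta)\ge1$. □

*Remark.* This failure occurs even if representatives are reassigned after training. For ReLU, $\Phi_\eta$ equals the nonnegative function $M\circ y$, which passes unchanged through further ReLU layers. So the theorem also covers deeper ReLU networks such as those used in QHTE. It concerns the worst case over weights and does not say that gradient descent finds these weights.

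We now allow any continuous activation.

**Theorem 9.** *Let $d\ge2$ and let $\sigma$ be continuous. Suppose $B_{\mathcal N(\sigma,w,W)}(k,2)<\infty$ for all $w$ and $k$. If $W<\infty$, then $\sigma$ is infinitely differentiable on $(-W,W)$. If $W=\infty$, then $\sigma$ is a polynomial. Conversely, polynomial activations have finite budgets even when $W=\infty$.*

*Proof.* The converse follows from Theorem 3 and the second example after Definition 3. For the rest, write $\operatorname{osc}_I g=\max_Ig-\min_Ig$.

*Step 1: finite budgets imply equicontinuity.* Let $\mathcal G_w$ consist of the functions $g=\sum_{l\le w}c_l\,\sigma\circ A_l$ on $[0,1]$, where each $A_l$ is affine with values in $[-W,W]$. For $h\in(0,1]$, put
$$\omega_w(h)=\sup\{|g(h)-g(0)|:\ g\in\mathcal G_w,\ \operatorname{osc}_{[0,1]}g\le1\}.$$
The class is closed under composition with affine self-maps of $[0,1]$, so $\omega_w$ is nondecreasing.

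Suppose $\omega_w(0+)=c>0$. Take arbitrarily many distinct treated units on the unit sphere, and one control unit. For two treated points $p\ne p'$, let $h=(1-p\cdot p')/2\in(0,1]$. Choose $g\in\mathcal G_w$ with oscillation at most $1$ and $|g(h)-g(0)|>c/2$.

Up to output scaling, $\Phi(x)=g((1-p\cdot x)/2)$ belongs to $\mathcal N(\sigma,w,W)$. For $k\ge1+4/c$,
$$2r_k^*(\Phi)\le\frac2{k-1}\le\frac c2<|\Phi(p)-\Phi(p')|.$$
So no treated unit can represent another, contradicting the hypothesis.

We can therefore fix $\eta_w\in(0,1/2]$ with $\omega_w(\eta_w)\le1/4$. Let $g$ be a linear combination of $w$ translates of $\sigma$ whose arguments stay in $[-W,W]$ on a compact interval $I$. Rescaling $I$ to $[0,1]$ gives
$$|g(y)-g(y_0)|\le\tfrac14\operatorname{osc}_Ig\tag{3}$$
whenever $y_0$ is an endpoint of $I$, $y\in I$ and $|y-y_0|\le\eta_w|I|$.

*Step 2: finite differences.* Write $\Delta_hg(y)=g(y+h)-g(y)$ and $\|g\|_R=\max_{[-R,R]}|g|$. Let $j\ge1$ and $h,R>0$ with $R+jh\le W$. Let $|\Delta_h^j\sigma|$ attain its maximum $M$ over $[-R,R]$ at $y_0$.

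Apply (3) to a subinterval of $[-R,R]$ of length $R$ with endpoint $y_0$. It shows that $\Delta_h^j\sigma$ has constant sign and magnitude at least $M/2$ on an interval of length $\eta_{j+1}R$. This interval contains at least $\eta_{j+1}R/h$ points spaced $h$ apart. The sum of $\Delta_h^j\sigma$ over them telescopes to a difference of two values of $\Delta_h^{j-1}\sigma$. Thus
$$\|\Delta_h^j\sigma\|_R\le\frac{4h}{\eta_{j+1}R}\,\|\Delta_h^{j-1}\sigma\|_{R+h}.$$
Iterating gives a constant $K_j$, independent of $h$ and $R$, with
$$\|\Delta_h^j\sigma\|_R\le K_j\,(h/R)^j\,\|\sigma\|_{R+jh}.\tag{4}$$
Divide by $h^j$ and let $h\to0$. Every distributional derivative of $\sigma$ is then locally bounded on $(-W,W)$, so $\sigma$ is smooth there.

*Step 3: unbounded weights.* Let $W=\infty$. By (3), the oscillation of $\sigma$ on an end piece of $I$ of length $\eta_1|I|$ is at most $\frac12\operatorname{osc}_I\sigma$. The rest of $I$ therefore carries at least half the oscillation. Equivalently, lengthening an interval at one end by the factor $1/(1-\eta_1)$ at most doubles the oscillation.

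Starting from $[-1,1]$, we cover $[-R,R]$ in $O(\log R)$ such steps. Hence $\|\sigma\|_R=O(R^\gamma)$ for some finite $\gamma$. Fix $j>\gamma$ and let $R\to\infty$ in (4). Then $\Delta_h^j\sigma\equiv0$ for every $h>0$, so $\sigma^{(j)}\equiv0$. □

*Remark.* Smoothness alone does not suffice. Let $\sigma(y)=e^{-1/y}$ for $y>0$ and $\sigma(y)=0$ otherwise. One hidden unit can then vanish on all but any chosen point of a pool on the sphere, so every outcome is needed. For bounded weights, we leave open the exact boundary between smooth and analytic activations.

## 7. Conclusion

For analytic networks with bounded weights, a core-set chosen before any outcome is seen can stay competitive with the best $k$-point core-set however the representation is trained. The necessary and sufficient budget is of order $(k+k/\alpha)^d$. A kink in the activation removes this possibility, and without a weight bound only polynomial activations retain it at every width. Explicit constants for particular architectures, and an efficient approximation of $\delta_n$, remain open.
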